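# On the minimax risk in a density model with arbitrary weights: a smoothness threshold at 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe $n$ independent variables on $[0,1]$ with densities proportional to $w_if$. The weights $w_i$ are known and arbitrary, and $f$ lies in a ball of $B^s_{p,r}$ with $2\le p,r<\infty$ and $s>1/p$. We compare the minimax mean integrated squared error with a benchmark built from the Fisher information. If the normalizing constants are known and the class has a positive interior point, the two agree up to factors independent of $n$ and of the weights. If these constants are unknown and $f$ is a density bounded away from zero, the same holds for $s>1/4$. This threshold cannot be lowered. For every $s\in(1/p,1/4)$, we construct weights for which the benchmark tends to zero polynomially while no estimator is uniformly consistent.

**Keywords:** Besov balls · Biased observations · Lower bounds · Normalizing constants · Second-order estimation.

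**Mathematics Subject Classification:** Primary 62G07 · Secondary 62C20.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent variables in $[0,1]$, where $X_i$ has the density
$$g_i(x)=w_i(x)f(x).\tag{1}$$
The weights $w_i\ge0$ are known and integrable, and $f$ is unknown. Chesneau and Hosseinioun (2012) proved that a linear wavelet estimator has mean integrated squared error (MISE) at most $Cz_n^{-2s/(2s+1)}$ over $B^s_{p,r}$, $p\geq2$, where $z_n=\sum_i\inf w_i$. They gave no lower bound for general weights. We ask how far this rate can be improved for a given sequence of weights.

Equation (1) tells the statistician that $\int w_if=1$ for every $i$. Their estimator makes little use of this. Apart from the factor $1/z_n$ and the resolution level, it involves only the ratios $(\inf w_i)/w_i$, which do not change when the weights are rescaled. We therefore also study the model
$$g_i(x)=\frac{w_i(x)f(x)}{\int w_if},\qquad \int f=1,\tag{2}$$
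in which each observation brings its own unknown normalizing constant.

Throughout, $2\le p,r<\infty$ and $s>1/p$. We replace the number $z_n$ by the Fisher information form and attach a benchmark risk to it.

- In Model (1), if the class has a positive interior point, the benchmark gives the minimax risk for all weights. The rate can be as fast as $n^{-2s}$, and no faster.
- In Model (2), with $f$ bounded away from zero, the benchmark gives the minimax risk for all weights when $s>1/4$.
- In Model (2) with $s<1/4$, the benchmark can tend to zero polynomially while the minimax risk stays bounded away from zero. For $s<(\sqrt6-2)/4$, this happens even with a benchmark of the i.i.d. order $n^{-2s/(2s+1)}$.

The last two statements are the main contribution. The threshold is $1/4$, although Gaussian approximation of the whole density experiment requires $s>1/2$ (Nussbaum, 1996; Brown and Zhang, 1998).

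Model (2) with a fixed number of distinct weights goes back to Vardi (1985) and Gill et al. (1988). For density estimation, see Efromovich (2004), Aubin and Leoni-Aubin (2008) and Ramirez and Vidakovic (2010). Weights concentrated near two points give a Bradley–Terry model. There, Hendrickx et al. (2020) and Chen (2023) reach the information bound on general graphs given enough comparisons per edge, and Yang and Ma (2026) give bounds through the algebraic connectivity. Here each weight may be used only once, and no connectivity is assumed.

The benchmark comes from Gaussian linear minimax theory (Donoho et al., 1990; Juditsky and Nemirovski, 2018; Pathak et al., 2024), and Lemma 5.2 adapts that theory. The value $1/4$ and second-order corrections are familiar for integral functionals of i.i.d. data (Bickel and Ritov, 1988; Birgé and Massart, 1995). Those corrections rely on replicated observations. Our main device is to manufacture approximate replicates from short cycles in a graph formed by the data.

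Section 2 defines the function classes and the benchmark. Sections 3 and 4 treat Models (1) and (2), and Section 5 contains the proofs.

## 2. Besov Balls and the Benchmark

We use an orthonormal wavelet basis $(\psi_{j,k})$ of $\mathbb L^2([0,1])$ of regularity greater than $s$ (Cohen et al., 1993), with the scaling functions counted as the lowest level. Level $j$ has of the order of $2^j$ elements. Write $\beta_{j,k}(h)=\int h\psi_{j,k}$ and
$$\|\beta\|_*=\Big\{\sum_j\Big[2^{j(s+1/2-1/p)}\Big(\sum_k|\beta_{j,k}|^p\Big)^{1/p}\Big]^r\Big\}^{1/r},\qquad \|h\|_B=\|\beta(h)\|_* .$$
Then $B=B^s_{p,r}$ is the space of continuous $h$ with $\|h\|_B<\infty$. We use four standard facts. The entropy bound is due to Birman and Solomyak (1967); for the others, see Runst and Sickel (1996).

**(B1)** $\|h\|_\infty\le C\|h\|_B$. For $\varepsilon\le1$, the unit ball of $B$ is covered by $\exp(C\varepsilon^{-1/s})$ sup-norm balls of radius $\varepsilon$.

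**(B2)** If $F$ is smooth and $F(0)=0$, then $\|F(h)\|_B\le C\|h\|_B$ on bounded subsets of $B$.

**(B3)** Let $0<t<\min(s,1)$, and partition $[0,1]$ into intervals $J$ of length at most $\Delta$. Then
$$\sum_J\frac1{|J|}\iint_{J^2}(h(x)-h(y))^2dx\,dy\le C\Delta^{2t}\sum_{j,k}2^{2jt}\beta_{j,k}(h)^2 .$$
If also $t>1/p$, then $\sum_J(\operatorname{osc}_Jh)^p\le C\Delta^{tp-1}\|h\|_B^p$. These follow from the Slobodeckij norms of $W^{t,2}$ and $W^{t,p}$ and from Morrey's inequality on each $J$.

**(B4)** If $s<\alpha<1$, the Hölder space $C^\alpha$ embeds in $B$.

Let $P_i$ be the law with density $w_i/\int w_i$. The information form is
$$\mathcal I(h,h')=\sum_{i=1}^n\operatorname{Cov}_{P_i}(h,h'),\qquad \mathcal I(h)=\mathcal I(h,h).$$
For a finite family $u=(u_l)$ in $B$, put $S(u)_{j,k}=(\sum_l\beta_{j,k}(u_l)^2)^{1/2}$.

**Definition 2.1.** Let $V$ be a subspace of $B$. A finite family $u$ in $V$ is *admissible* if $\|S(u)\|_*\le1$ and $\mathcal I(\sum_la_lu_l)\le\sum_la_l^2$ for all real $(a_l)$. The *benchmark* is
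$$\mathcal R(V)=\sup\Big\{\sum_l\|u_l\|_2^2;\ u\text{ admissible}\Big\}.$$

Applying an orthogonal matrix to $(u_l)$ preserves $S(u)$, admissibility and $\sum_l\|u_l\|_2^2$. We call this a rotation. The two subspaces we need are
$$V_w=\Big\{h\in B;\ \int w_ih=0,\ i\le n\Big\},\qquad V_0=\Big\{h\in B;\ \int h=0\Big\}.$$

Constants $c,C>0$, including those in $\asymp$, may depend on the basis and on the fixed parameters in each statement. They never depend on $n$ or on the weights.

## 3. The Case of Known Normalizing Constants

We first describe the size of the benchmark. Let $m$ be the dimension of the span of $w_1,\dots,w_n$, and let $z_n^*=\sum_i\inf w_i/\int w_i$.

**Proposition 3.1.**

(a) For all weights, $\mathcal R(V_w)$ and $\mathcal R(V_0)$ are at most $C(1+z_n^*)^{-2s/(2s+1)}$. Moreover,
$$\mathcal R(V_w)\ge c\min(n^{-2s/(2s+1)},m^{-2s}),\qquad \mathcal R(V_0)\ge cn^{-2s/(2s+1)}.$$

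(b) There are weights with $1/2\le w_i\le3/2$ and $\int w_i=1$ such that $\mathcal R(V_w)\asymp n^{-2s}$.

(c) Let $2\le D\le n$. Suppose that each $w_i$ is the indicator of a window $[(\ell-1)/D,(\ell+1)/D]$, $1\le\ell<D$, and that each window is used at least $\lfloor n/(D-1)\rfloor$ times. Then
$$\mathcal R(V_0)\asymp n^{-2s/(2s+1)}+\min(1,D^2/n).$$

For Model (1), let $\mathcal K=\{f\ge0;\ \|f\|_B\le M,\ \int w_if=1\text{ for }i\le n\}$ and
$$R_n^{(1)}=\inf_{\widehat f}\sup_{f\in\mathcal K}\mathrm E\|\widehat f-f\|_2^2 .$$
Only the $n$ weights attached to observations enter the constraints.

**Theorem 3.2.** Let $\kappa>0$. Suppose that $\mathcal K$ contains a function $f_0\ge\kappa$ with $\|f_0\|_B\le M-\kappa$. Then $R_n^{(1)}\asymp\mathcal R(V_w)$.

Under this assumption $\int w_i\asymp1$, so $z_n^*\asymp z_n$, and Proposition 3.1(a) recovers the rate of Chesneau and Hosseinioun (2012). Since $m\le n$, it also shows that no weights allow a rate faster than $n^{-2s}$. In Proposition 3.1(b), their bound has order $n^{-2s/(2s+1)}$ while the true rate is $n^{-2s}$.

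## 4. On the Estimation of $f$ with Unknown Normalizing Constants

Fix $\kappa\in(0,1)$ and $M>\|1\|_B$. For Model (2), let $\mathcal D=\{f\ge\kappa;\ \int f=1,\ \|f\|_B\le M\}$ and
$$R_n^{(2)}=\inf_{\widehat f}\sup_{f\in\mathcal D}\mathrm E\|\widehat f-f\|_2^2 .$$
Put $\Gamma_n=1$ if $s>1/4$. If $s\le1/4$, fix any $\delta>0$ and put $\Gamma_n=n^{1-4s+\delta}$.

**Theorem 4.1.** For all $n$ and all weights,
$$c\,\mathcal R(V_0)\le R_n^{(2)}\le C\,\Gamma_n\mathcal R(V_0).$$
In particular, $R_n^{(2)}\asymp\mathcal R(V_0)$ whenever $s>\max(1/4,1/p)$.

For example, when $s>1/4$, the windows of Proposition 3.1(c) permit the i.i.d. rate exactly when $D=O(n^{1/(4s+2)})$, although $z_n=0$ for $D\ge3$. The upper bound rests on the following result.

**Proposition 4.2.** There are randomized statistics $T(h)$, $h\in B$, such that for all $f\in\mathcal D$,
$$\mathrm E\big[(T(h)-\mathcal I(h,\log f))^2\big]\le C\,\Gamma_n\mathcal I(h).$$

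Below the threshold, the benchmark can be entirely misleading.

**Theorem 4.3.** Let $1/p<s<1/4$ and $0<\gamma<(1-4s)/3$. For all large $n$, there are strictly positive weights such that
$$\mathcal R(V_0)\le C\big(n^{-\gamma}+n^{-2s/(2s+1)}\big)\qquad\text{and}\qquad R_n^{(2)}\ge c .$$

In the example, fluctuations of $f$ at scale $1/n$ imitate a trend of fixed size. This effect is quadratic, so the Fisher information does not see it.

Let $\Lambda_n$ be the supremum of $R_n^{(2)}/\mathcal R(V_0)$ over all weights. The results above, together with $R_n^{(2)}\le C$, give the following for $s>1/p$.

| Smoothness | Worst-case ratio $\Lambda_n$ |
|---|---|
| $s>1/4$ | bounded |
| $s=1/4$ | $n^{o(1)}$ |
| $s<1/4$ | between $n^{\min\{(1-4s)/3,\,2s/(2s+1)\}-o(1)}$ and $n^{\min\{1-4s,\,2s/(2s+1)\}+o(1)}$ |
| $s<(\sqrt6-2)/4$ | of exact order $n^{2s/(2s+1)}$ |

We do not decide whether $\Lambda_n$ is bounded at $s=1/4$, nor find its exponent for $(\sqrt6-2)/4<s<1/4$. Our estimators use $s$ and $M$, and we make no claim about their computational cost.

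## 5. Proofs

Since $p\ge2$, Hölder's inequality gives
$$\sum_kS(u)_{j,k}^2\le C2^{-2js}\quad\text{whenever }\|S(u)\|_*\le1.\tag{3}$$
In particular, $\mathcal R(V)\le C$.

**Lemma 5.1.** Suppose that $h=A_1h+A_2h+A_3h$ on $V$, where the $A$'s are linear,
$$\|A_1h\|_\infty^2\le a\,\mathcal I(h),\qquad \|A_2h\|_2^2\le C\,\mathcal I(h)/z,$$
and $z\ge1$. Then every admissible family satisfies
$$\sum_l\|u_l\|_2^2\le C\Big(a+z^{-2s/(2s+1)}+\sum_l\|A_3u_l\|_2^2\Big).$$

**Proof.** If a linear functional $\lambda$ satisfies $\lambda(h)^2\le a\mathcal I(h)$ on $V$, then
$$\sum_l\lambda(u_l)^2=\sup_{\sum b_l^2\le1}\lambda\Big(\sum_lb_lu_l\Big)^2\le a.$$
Apply this to the point values of $A_1h$ and to the wavelet coefficients of $A_2h$. The levels $j\le J$ then contribute at most $C(a+2^J/z+\sum_l\|A_3u_l\|_2^2)$. By (3), the other levels contribute at most $C2^{-2Js}$. Take $2^J\asymp z^{1/(2s+1)}$. ■

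**Proof [Proposition 3.1].** (a) On both subspaces, $\mathcal I(h)\ge z_n^*\|h\|_2^2$. Lemma 5.1, with $A_2$ the identity, gives the upper bounds.

At level $j$, choose $c2^j$ wavelets with disjoint supports. At least half of them satisfy $\sum_iP_i(\operatorname{supp}\psi_{j,k})\le Cn2^{-j}$. On the span $E$ of these, $\mathcal I(h)\le Cn\|h\|_2^2$. Let $2^j$ be a large constant multiple of $\max(m,n^{1/(2s+1)})$, with $m$ replaced by 1 for $V_0$. Then $\dim(E\cap V)\ge c2^j$. An orthonormal basis of $E\cap V$, multiplied by $c2^{-j(s+1/2)}$, is admissible. Hence $\mathcal R(V)\ge c2^{-2js}$.

(b) We may assume that $n$ is large. The basis functions below a suitable level span a space of dimension between $n/2$ and $n$ that contains the constants. It is spanned by $n$ functions with values in $[1/2,3/2]$ and integral 1, which we take as weights. Elements of $V_w$ have no coefficients below that level, so (3) gives $\mathcal R(V_w)\le Cn^{-2s}$. The reverse bound is in (a).

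(c) Let $\Pi$ average over the $D$ cells of length $1/D$, and let $h_\ell$ be the cell averages. Decomposing the variance on each window gives
$$\mathcal I(h)\ge cn\|h-\Pi h\|_2^2+c\frac nD\sum_\ell(h_{\ell+1}-h_\ell)^2 .$$
For $h\in V_0$, it follows that $\|\Pi h\|_\infty^2\le CD^2\mathcal I(h)/n$. Apply Lemma 5.1 with $A_1=\Pi$ and $A_2=1-\Pi$. For the lower bound, use (a) and the admissible function $c\min(1,D/\sqrt n)(x-1/2)$. ■

The next two lemmas serve both models.

**Lemma 5.2.** Let $\Gamma\ge1$, and let the unknown $\theta\in V$ satisfy $\|\theta\|_B\le C$. Suppose that statistics $T(h)$ satisfy
$$\mathrm E[(T(h)-\mathcal I(h,\theta))^2]\le C\Gamma\mathcal I(h),\qquad h\in V.$$
Then there is an estimator with $\mathrm E\|\widehat\theta-\theta\|_2^2\le C\Gamma\mathcal R(V)$.

**Proof.** Write $\mathcal R=\mathcal R(V)$, which is positive unless $V=\{0\}$. Let $H$ be the Hilbert space obtained from $(V,\mathcal I)$ by quotient and completion, and let $A:V\to H$ be the canonical map. For a Hilbert–Schmidt operator $G:H\to\mathbb L^2$ and a family $u$ in $V$ with $\|S(u)\|_*\le1$, set
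$$F(G,u)=\|G\|_{HS}^2+\sum_l\|u_l-GAu_l\|_2^2 .$$

Fix $u$, and rotate it so that the $Au_l$ are orthogonal. Put $\lambda_l=\max(1,\mathcal I(u_l))$. The family $(u_l/\sqrt{\lambda_l})$ is admissible. For
$$G=\sum_{l:\,\mathcal I(u_l)>1}\frac{u_l\langle Au_l,\cdot\rangle}{\mathcal I(u_l)},$$
we therefore have $F(G,u)=\sum_l\|u_l\|_2^2/\lambda_l\le\mathcal R$.

Since $p,r\ge2$, the map $x\mapsto\|\sqrt x\|_*^2$ is convex on nonnegative sequences. So, for $t\in[0,1]$, the concatenation $(\sqrt t\,u,\sqrt{1-t}\,u')$ of two allowed families is allowed, and its value is $tF(G,u)+(1-t)F(G,u')$. Also, $F$ is convex and weakly lower semicontinuous in $G$ on the weakly compact ball $\|G\|_{HS}^2\le\mathcal R$. The minimax theorem of Fan (1953, Theorem 2) yields one $G$ with $F(G,u)\le\mathcal R$ for all allowed $u$.

The map $A$ is bounded for $\|\cdot\|_B$. Approximating $G$ in Hilbert–Schmidt norm, we obtain finitely many $h_l\in V$ and orthonormal $e_l\in\mathbb L^2$ such that
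$$\sum_l\mathcal I(h_l)+\Big\|h-\sum_l\mathcal I(h_l,h)e_l\Big\|_2^2\le2\mathcal R\qquad(h\in V,\ \|h\|_B\le1).$$
The estimator $\widehat\theta=\sum_lT(h_l)e_l$ has the stated risk. ■

**Lemma 5.3.** In the settings of Theorems 3.2 and 4.1, $R_n^{(1)}\ge c\mathcal R(V_w)$ and $R_n^{(2)}\ge c\mathcal R(V_0)$.

**Proof.** Take an admissible family in the relevant subspace, and rotate it to be orthogonal in $\mathbb L^2$. Then $\mathcal I(u_l)\le1$ and $\|u_l\|_B\le1$. Let $\sigma_l$ be independent uniform signs. Since $p,r<\infty$, the Khintchine and Minkowski inequalities give $\mathrm E\|\sum_l\sigma_lu_l\|_B\le C_0$. Thus the set $\Sigma$ of signs for which this norm is at most $4C_0$ has probability at least $3/4$.

Put $h_\sigma=c_0\sum_l\sigma_lu_l$. Use $f_\sigma=f_0+h_\sigma$ in Model (1), and $f_\sigma=e^{h_\sigma}/\int e^{h_\sigma}$ in Model (2). For small $c_0$, (B1) and (B2) show that $f_\sigma$ lies in the class and is bounded away from zero for all $\sigma\in\Sigma$.

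Any $\widehat f$ gives an estimator $\widehat h$ with $\|\widehat h-h_\sigma\|_2\le C\|\widehat f-f_\sigma\|_2$. In Model (1), take $\widehat f-f_0$. In Model (2), take $\log\max(\widehat f,\kappa)$ minus its integral.

Suppose that $\sigma,\sigma'\in\Sigma$ differ only at $l$. In both models, the $\chi^2$ divergence between the two laws of $X_i$ is at most $C\operatorname{Var}_{P_i}(u_l)$; in Model (1) we use $P_iu_l=0$. The Kullback–Leibler divergence between the sample laws is therefore at most $C$, and the two errors of any test sum to at least $c$.

For each $l$, the probability that $\sigma$ and its $l$th neighbour both lie in $\Sigma$ is at least $1/2$. Apply Bessel's inequality to $\widehat h-h_\sigma$ and sum the two-point bounds over these pairs, as in Assouad's lemma. The maximal risk is at least $c\sum_l\|u_l\|_2^2$. ■

**Proof [Theorem 3.2].** The lower bound is in Lemma 5.3. For $h\in V_w$, set
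$$T(h)=\sum_i\Big(\frac{h(X_i)}{\int w_i}-P_i(hf_0)\Big).$$
As $P_ih=0$, the mean of $T(h)$ is $\mathcal I(h,f-f_0)$. Its variance is at most $\sum_iP_i(h^2f)/\int w_i\le C\mathcal I(h)$. Apply Lemma 5.2 to $\theta=f-f_0\in V_w$. ■

Proposition 4.2 needs two more lemmas. The first uses greedy removal of short cycles, as in Chu et al. (2018), on a sequence of increasingly coarse graphs.

**Lemma 5.4.** There is a constant $\ell_0$ with the following property. Let $(x_i,y_i)_{i\in E}$, $|E|\le n$, be pairs formed from $2|E|$ distinct points of $[0,1]$. Then $E$ has a partition into groups $G$ of size at most $\ell_0$, and there are signs $\epsilon_i$, such that for all $h\in B$,
$$\sum_G\Big|\sum_{i\in G}\epsilon_i\big(h(x_i)-h(y_i)\big)\Big|^4\le C\Gamma_n\|h\|_B^4 .$$

**Proof.** Let $\|h\|_B\le1$. Fix $t\in(1/p,\min(s,1))$ and an integer $\ell\ge2$, both chosen below. We remove pairs in rounds.

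Suppose that $\nu$ pairs remain at the start of a round, with $\nu$ larger than a constant $\nu_0$. Put $k=\lceil\nu^{1-1/\ell}\rceil$. Partition $[0,1]$ into at most $2k$ intervals, each of length at most $1/k$ and containing at most $3\nu/k$ of the remaining points. Regard the intervals as vertices and the pairs as edges of a multigraph.

As long as at least $\nu/2$ edges remain, there is a subgraph of minimum degree at least $\nu^{1/\ell}/8$. It contains a cycle of length at most $2\ell$, where loops and double edges count as cycles. Otherwise, a ball of radius $\ell$ in it would contain at least $(\nu^{1/\ell}/8-1)^\ell>2k$ vertices, provided $\nu_0$ is large. Remove such a cycle, make it a group, and choose the signs by orienting it. The round ends when fewer than $\nu/2$ edges remain.

The signed sum along a cycle is a sum of at most $2\ell$ differences $h(x)-h(x')$, with $x,x'$ in the same interval. Each point is used once. By (B3), and Hölder's inequality when $p>4$, the round contributes at most
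$$C\frac\nu k\sum_J(\operatorname{osc}_Jh)^4\le C\nu^{1/\ell}k^{\max(1,4/p)-4t}.$$

If $s>1/4$, take $t>\max(1/4,1/p)$ and $\ell$ large. The bound is then a negative power of $\nu$. If $s\le1/4$, then $p>4$, and taking $t$ close to $s$ and $\ell$ large makes it at most $C\nu^{1-4s+\delta}$. Since $\nu$ at least halves in each round, the total is at most $C\Gamma_n$. The last pairs, at most $\nu_0$ in number, become singletons and contribute at most $C$. ■

The second lemma is a multiscale form of defensive forecasting (Vovk et al., 2005).

**Lemma 5.5.** Let $\xi_1,\xi_2,\dots$ be finitely many independent vectors in $[0,1]^d$, with means $\mu_t$. Suppose that $(\mu_t)$ lies in a known set which, for every $\varepsilon\le1$, has a sup-norm $\varepsilon$-net of size at most $\exp(C\varepsilon^{-1/s})$. Then there are forecasts $\widehat\mu_t\in[0,1]^d$, depending only on $\xi_1,\dots,\xi_{t-1}$, such that for every $q>2+1/s$,
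$$\mathrm E\sum_t|\widehat\mu_t-\mu_t|^q\le C_q.$$
The constant does not depend on the number of vectors.

**Proof.** For $k\ge1$, let $\mathcal N_k$ be a $2^{-k}$-net whose elements have coordinates in $[0,1]$. Put $\varphi_k(x)=\operatorname{sign}(x)(|x|-2^{-k})_+$. Give each pair $(k,g)$, $g\in\mathcal N_k$, the initial capital $W_0(k,g)=2^{-k}/|\mathcal N_k|$.

At time $t$, for each coordinate $a$, let $\widehat\mu_{t,a}$ be the smallest root $x\in[0,1]$ of
$$\sum_{k,g}W_{t-1}(k,g)\varphi_k(g_{t,a}-x)=0 .$$
The left side is continuous, nonnegative at 0 and nonpositive at 1, so a root exists. Put $b_t(k,g)=(\varphi_k(g_{t,a}-\widehat\mu_{t,a}))_{a\le d}$ and
$$W_t(k,g)=W_{t-1}(k,g)\Big(1+\frac1{2d}\langle b_t(k,g),\xi_t-\widehat\mu_t\rangle\Big).$$
The capitals stay positive. By the choice of $\widehat\mu_t$, they always sum to 1.

Fix $k$, and let $g\in\mathcal N_k$ be within $2^{-k}$ of $(\mu_t)$. Then $\langle b_t,\mu_t-\widehat\mu_t\rangle\ge|b_t|^2$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the conditional expected increment of $\log W_t(k,g)$ is at least $|b_t|^2/(4d)$. As $W_t\le1$, we get
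$$\mathrm E\sum_t|b_t|^2\le4d\log(2^k|\mathcal N_k|)\le C2^{k/s}.$$
A coordinate error larger than $3\cdot2^{-k}$ forces $|b_{t,a}|\ge2^{-k}$. The expected number of such errors is therefore at most $C2^{(2+1/s)k}$. Multiply by $C2^{-qk}$ and sum over $k$. ■

**Proof [Proposition 4.2].** Let $\theta=\log f$. By (B2), $\|\theta\|_B\le C$.

*Step 1: removing the normalizing constants.* We add artificial observations, as in noise-contrastive estimation (Gutmann and Hyvärinen, 2012). For each $i$, draw two independent points from $P_i$. Arrange them and $X_i$ in uniformly random order $(x_{i1},x_{i2},x_{i3})$, and let $Y_i$ be the position of $X_i$. The joint law is
$$\mathrm P(Y_i=a,\,dx)=\frac{f(x_a)}{3P_if}\,P_i^{\otimes3}(dx).\tag{4}$$
All $3n$ points are almost surely distinct. Given the triples, the labels are independent and $\mathrm P(Y_i=a)=\pi_a(\eta_i)$, where
$$\eta_i=\big(\theta(x_{ia})-\theta(x_{i3})\big)_{a=1,2},\qquad \pi(\eta)=\frac{(e^{\eta_1},e^{\eta_2},1)}{e^{\eta_1}+e^{\eta_2}+1}.$$

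Put $\Phi(\eta)=\frac32\pi_3(\eta)(\eta_1-\eta_2)$ and $c_i=h(x_{i1})-h(x_{i2})$. Equation (4), used with $a=3$ for the first relation, gives
$$\mathrm E[c_i\Phi(\eta_i)]=\operatorname{Cov}_{P_i}(h,\theta),\qquad \mathrm E[c_i^2]\le C\operatorname{Var}_{P_i}(h).\tag{5}$$
We shall construct statistics $\widehat\Phi_i$ such that, conditionally on the triples,
$$\mathrm E\Big[\Big(\sum_ic_i\big(\widehat\Phi_i-\Phi(\eta_i)\big)\Big)^2\Big]\le C\Gamma_n\sum_ic_i^2 .\tag{6}$$
The terms $c_i\Phi(\eta_i)$ are independent and $\Phi(\eta_i)$ is bounded. So (5) and (6) prove the proposition with $T(h)=\sum_ic_i\widehat\Phi_i$. From now on, the triples are fixed.

*Step 2: two approximate replicates of each $\eta_i$.* For $a=1,2$, apply Lemma 5.4 to the pairs $(x_{ia},x_{i3})_{i\le n}$. Let $G_a(i)$ be the group containing $i$, and let $\epsilon_{ia}$ be the signs. Put $A_i=(G_1(i)\cup G_2(i))\setminus\{i\}$. For vectors $z_j\in\mathbb R^2$, define
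$$(L_iz)_a=-\epsilon_{ia}\sum_{j\in G_a(i)\setminus\{i\}}\epsilon_{ja}z_{ja}.$$
Thus $L_iz$ depends only on $(z_j)_{j\in A_i}$.

The relation $j\in A_i$ is symmetric and defines a graph of bounded degree. Colour it properly with a bounded number of colours. Repeat the construction inside each colour class, obtaining sets $A_i'$ and maps $L_i'$. The members of $A_i'$ have the colour of $i$, while those of $A_i$ do not. Hence $\{i\}$, $A_i$ and $A_i'$ are disjoint. Lemma 5.4 gives
$$\sum_i\rho_i^4\le C\Gamma_n,\qquad\text{where }\rho_i=|L_i\eta-\eta_i|+|L_i'\eta-\eta_i|.\tag{7}$$

The sets $N_i=\{i\}\cup A_i\cup A_i'$ have bounded size, and each index lies in a bounded number of them. We can therefore split $\{1,\dots,n\}$ into a bounded number of classes, within each of which the $N_i$ are disjoint. It suffices to prove (6) for one class. Fix such a class, and list its members in any order.

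*Step 3: preliminary forecasts.* Apply Lemma 5.5 to the successive vectors $(\mathbb 1_{\{Y_j=a\}})_{j\in N_i,\,a\le3}$, padded with zeros to a common dimension. Their means are Lipschitz functions of $\theta$ in sup norm, so (B1) gives the entropy condition.

The probabilities $\pi_a(\eta_j)$ have a known positive lower bound. Raise the forecasts to this bound where necessary, and take logarithms of their ratios. We obtain bounded forecasts $\widehat\eta_j$, $j\in N_i$, which depend only on the labels in earlier sets. With $D_i=\max_{j\in N_i}|\widehat\eta_j-\eta_j|$,
$$\mathrm E\sum_iD_i^6\le C\Gamma_n.\tag{8}$$
Indeed, if $s>1/4$, we may take $q=6$. Otherwise, take $q$ slightly above $2+1/s$ and use Hölder's inequality, noting that $1-6/(2+1/s)\le1-4s$.

*Step 4: the second-order correction.* Let $\bar\pi=(\pi_1,\pi_2)$. Its Jacobian $\mathsf J=\operatorname{diag}(\bar\pi)-\bar\pi\bar\pi^\top$ has a bounded inverse on compact sets. For $j\in N_i$, put
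$$Z_j=\widehat\eta_j+\mathsf J(\widehat\eta_j)^{-1}\Big((\mathbb 1_{\{Y_j=a\}})_{a=1,2}-\bar\pi(\widehat\eta_j)\Big).$$
Write $\mathrm E_i$ for expectation given the labels in the earlier sets. Under it, the $Z_j$ are bounded and independent, with means $\eta_j+O(D_i^2)$. By Step 2, the vectors
$$U=Z_i-\widehat\eta_i,\qquad U'=L_iZ-\widehat\eta_i,\qquad U''=L_i'Z-\widehat\eta_i$$
are conditionally independent. With $e=\eta_i-\widehat\eta_i$, their conditional means satisfy
$$u=e+O(D_i^2),\qquad |u'-u|+|u''-u|\le C(\rho_i+D_i^2).\tag{9}$$

Consider the known function
$$x\mapsto\Phi(\widehat\eta_i+x)-\Phi(\widehat\eta_i)-\nabla\Phi(\widehat\eta_i)^\top\mathsf J(\widehat\eta_i)^{-1}\big(\bar\pi(\widehat\eta_i+x)-\bar\pi(\widehat\eta_i)\big).$$
It vanishes at 0 together with its gradient. Let $Q$ be half its Hessian at 0, viewed as a bilinear form. Taylor's formula at $x=e$ gives
$$\Phi(\eta_i)=\Phi(\widehat\eta_i)+\nabla\Phi(\widehat\eta_i)^\top u+Q(e,e)+O(D_i^3).$$
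Define
$$\widehat\Phi_i=\Phi(\widehat\eta_i)+\nabla\Phi(\widehat\eta_i)^\top U+Q(U,U')+Q(U,U'')-Q(U',U'').$$
By conditional independence, the last three terms have total conditional mean
$$Q(u,u')+Q(u,u'')-Q(u',u'')=Q(u,u)-Q(u'-u,u''-u).$$
This identity is the reason for using two replicates: their errors enter only through a product. By (9) and the boundedness of $D_i$, the bias $b_i=\mathrm E_i\widehat\Phi_i-\Phi(\eta_i)$ satisfies $|b_i|\le C(D_i^3+\rho_i^2)$.

The variables $\widehat\Phi_i-\mathrm E_i\widehat\Phi_i$ are bounded martingale differences. By the Cauchy–Schwarz inequality, the left side of (6) for this class is therefore at most
$$C\sum_ic_i^2\Big(1+\mathrm E\sum_ib_i^2\Big).$$
Equations (7) and (8) now give (6). ■

**Proof [Theorem 4.1].** The lower bound is in Lemma 5.3. Put $\theta=\log f-\int\log f\in V_0$, and note that $\mathcal I(h,\theta)=\mathcal I(h,\log f)$. Proposition 4.2 and Lemma 5.2 give an estimator with $\mathrm E\|\widehat\theta-\theta\|_2^2\le C\Gamma_n\mathcal R(V_0)$.

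Truncate $\widehat\theta$ at a known bound for $\|\theta\|_\infty$, and set $\widehat f=e^{\widehat\theta}/\int e^{\widehat\theta}$. Then $\|\widehat f-f\|_2\le C\|\widehat\theta-\theta\|_2$. Averaging over the auxiliary randomization does not increase the risk. ■

**Proof [Theorem 4.3].**

*Step 1: the weights.* Choose powers of two
$$L\asymp n^\gamma,\qquad N\asymp n^{(1-\gamma)/2},\qquad K\text{ with }n/4<NK\le n/2.$$
For large $n$, $L$ is even and divides $N$. Divide $[0,1]$ into $(N+1)K$ equal consecutive cells $J_i$. Group them into $N+1$ *columns* of $K$ consecutive cells, numbered $\ell=0,\dots,N$. Call the first quarter of each cell *active* and its third quarter *quiet*.

For $i\le NK$, let $P_i$ give mass $2/3$ to the active quarter of $J_i$ and mass $1/3$ to that of $J_{i+K}$, uniformly on each. Every other $P_i$ is uniform on the union of the quiet quarters of one column, and each column is used at least $K/2$ times. The weights are the densities of the $P_i$. We make them strictly positive at the end.

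*Step 2: the benchmark is small.* For $h\in V_0$, let $h^{a}$ and $h^{q}$ be the step functions whose values on $J_i$ are the averages of $h$ over its active and quiet quarters. Let $\Pi$ average over columns. The observations $i>NK$ give
$$\|(1-\Pi)h^q\|_2^2\le C\mathcal I(h)/n.$$
The others give $\mathcal I(h)\ge\frac29\sum_{i\le NK}(h^a_{i+K}-h^a_i)^2$. Hence
$$\operatorname{osc}(\Pi h^a)\le\frac1K\sum_{i\le NK}|h^a_{i+K}-h^a_i|\le C\sqrt{\frac NK\,\mathcal I(h)} .$$

Apply Lemma 5.1 with $A_1h=\Pi h^a-\int h^a$, $A_2h=(1-\Pi)h^q$ and
$$A_3h=\Pi(h-h^a)+\int(h^a-h)+(1-\Pi)(h-h^q).$$
By (B3) with $t=s/(2s+1)$ and by (3), admissible families satisfy $\sum_l\|A_3u_l\|_2^2\le Cn^{-2s/(2s+1)}$. Since $N/K\asymp n^{-\gamma}$, the bound on $\mathcal R(V_0)$ follows.

*Step 3: the alternatives.* The indices $i\le NK$ form $K$ chains $k,k+K,\dots,k+(N-1)K$. Cut each chain into segments of $L$ consecutive terms. Independently on each segment, choose signs $\sigma_i$ uniformly among those with sum zero.

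Let $\varepsilon^2=c_0/N$, where $c_0$ is a small constant. For $\sigma=\pm1$, write
$$\log\frac{1+\sigma\varepsilon}{1-\sigma\varepsilon/2}=a\sigma-b,\qquad a\sim\frac32\varepsilon,\qquad b=\frac12\log\frac{1-\varepsilon^2/4}{1-\varepsilon^2}\sim\frac38\varepsilon^2 .$$
Set $\theta_i=0$ for $i\le K$, and $\theta_{i+K}=\theta_i+a\sigma_i-b$. Let $\theta_\sigma$ equal $\theta_i$ on the active quarter of $J_i$, and $-b\ell$ on the quiet quarters of column $\ell$. Interpolate linearly between these quarters, and keep $\theta_\sigma$ constant on the final quarter. Put $f_\sigma=e^{\theta_\sigma}/\int e^{\theta_\sigma}$.

Let $\Sigma$ be the event that all partial sums of signs within segments have absolute value at most $\sqrt L\log n$. Hoeffding's (1963) inequality for sampling without replacement gives $\mathrm P(\Sigma)\to1$. Complete segments sum to zero. So, on $\Sigma$, the function $\theta_\sigma(x)+b(N+1)x$ is bounded by
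$$C\sqrt{L/N}\log n\le Cn^{-(1-3\gamma)/4}\log n .$$
It is continuous and piecewise linear, with pieces of length of order $1/n$. Choose $\alpha$ with $s<\alpha<(1-3\gamma)/4$. Then its $C^\alpha$ norm tends to zero. By (B4),
$$\theta_\sigma(x)\to-\tfrac38c_0x\quad\text{in }B,\text{ uniformly on }\Sigma.$$
For $c_0$ small and $n$ large, it follows from (B2) that $f_\sigma\in\mathcal D$ and $\|f_\sigma-1\|_2\ge2c_1>0$ on $\Sigma$.

*Step 4: the trend cannot be detected.* Let $\mathrm P_0$ be the sample law under $f=1$, and let $\bar{\mathrm P}$ be the mixture of the laws under all the $f_\sigma$. The observations $i>NK$ have the same law in all cases.

For $i\le NK$, the likelihood ratio of $X_i$ is exactly $1+\varepsilon\sigma_i\zeta_i$, where $\zeta_i=1$ if $X_i\in J_{i+K}$ and $\zeta_i=-1/2$ otherwise. Under $\mathrm P_0$, the $\zeta_i$ are independent, with mean 0 and variance $1/2$. The mixture likelihood ratio of one segment thus has second moment
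$$\sum_{A\subseteq\{1,\dots,L\}}\Big(\frac{\varepsilon^2}2\Big)^{|A|}\Big(\mathrm E\prod_{i\in A}\sigma_i\Big)^2=\sum_{k\text{ even}}\Big(\frac{\varepsilon^2}2\Big)^k\frac{\binom{L/2}{k/2}^2}{\binom Lk}\le\frac1{1-\varepsilon^4/4}.$$
The equality uses exchangeability and $\prod_i(1+x\sigma_i)=(1-x^2)^{L/2}$. The inequality uses Vandermonde's identity. This is a simple case of the permutation mixtures studied by Han and Niles-Weed (2024).

There are $NK/L$ independent segments, and $NK\varepsilon^4/L\le Cn/(N^2L)\le C$. Hence $\mathrm E_0[(d\bar{\mathrm P}/d\mathrm P_0)^2]\le C$.

Suppose that $\widehat f$ has maximal risk $R$ over $\mathcal D$, and let $E=\{\|\widehat f-1\|_2\ge c_1\}$. By Markov's inequality and the Cauchy–Schwarz inequality,
$$\mathrm P(\Sigma)\Big(1-\frac R{c_1^2}\Big)\le\bar{\mathrm P}(E)\le C\sqrt{\mathrm P_0(E)}\le\frac{C\sqrt R}{c_1}.\tag{10}$$
This forces $R\ge c$.

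Finally, replace each $P_i$ by $(1-n^{-2})P_i+n^{-2}\,\mathrm{Unif}[0,1]$. The new information form is at least $(1-n^{-2})\mathcal I$, so $\mathcal R(V_0)$ at most doubles. The sample laws change by $O(1/n)$ in total variation, uniformly over $\mathcal D$, so the argument of (10) still gives $R\ge c$. The weights are now strictly positive. ■
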